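\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\EL}{\ensuremath{\mathcal{EL}_\bot}}
\newcommand{\ALC}{\ensuremath{\mathcal{ALC}}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\dsub}{\mathrel{\underset{\sim}{\sqsubset}}}
\newcommand{\nm}{\mathrel{|\!\!\sim}}
\newcommand{\sub}{\sqsubseteq}
\newcommand{\ctx}{\operatorname{ctx}}
\newcommand{\nxt}{\operatorname{next}}
\newcommand{\Min}{\operatorname{Min}}
\newcommand{\Sub}{\mathit{Sub}}
\newcommand{\Yes}{\mathsf{Yes}}
\newcommand{\No}{\mathsf{No}}

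\title{Tight Unconditional Bounds for Applying Defaults\\ to Role Successors in \EL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rational Closure (RC) adds defaults to the description logic \EL{} at polynomial cost, but does not apply them to role successors. We determine the cost of removing this limitation, whatever the semantics. We consider all closures that are consistent and that apply defaults along role paths when no conflict arises. A closure of \emph{horizon} $k$ may ignore a path if some path ending in the same $k$ roles leads to an exception.

We prove, without complexity-theoretic assumptions, that in \EL{} horizon $k$ requires time $n^{\Omega(k)}$ and unbounded horizon is \textsc{ExpTime}-hard. Extensions of RC satisfying all KLM postulates attain both bounds, the first up to the constant in the exponent. For fixed $k$, and a given order for resolving conflicts between paths, this yields a polynomial procedure built on a classical reasoner. With the regular role inclusions of OWL~2~EL, horizon~$1$ is already \textsc{2ExpTime}-hard. With arbitrary role inclusions it is undecidable.
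\end{abstract}

\section{Introduction}

An OWL~2~EL ontology describes a class mainly through the things its members are related to: a disease through its site, a procedure through its device. Such descriptions have exceptions, and a long line of work adds defeasible inclusions to description logics (DLs) to express them. A central proposal is Rational Closure (RC)~\cite{LM,CS10,Britz}. It obeys the KLM postulates~\cite{KLM,LM}, and Casini, Straccia and Meyer~\cite{CSM} showed that in \EL{} it can be decided in polynomial time by calls to a classical reasoner.

RC, however, imposes defaults only on the subject of a query. The role successors of the subject receive none.

\begin{example}\label{ex:farm}
Birds normally fly. Ostriches are birds and are normally flightless. An ostrich farm breeds some ostrich and attracts some bird. RC concludes neither that a typical farm attracts something that flies, nor that it breeds something flightless.
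\end{example}

This weakness is known as \emph{quantification neglect}~\cite{PT,CT}. The semantics known to repair it are expensive. In \EL{}, reasoning with nested rational typicality models is \textsc{coNP}-complete~\cite{PT}, and circumscription with varying predicates is \textsc{ExpTime}-hard~\cite{BFS}. But each of these results concerns one semantics. Another one, which perhaps draws more conclusions or breaks ties arbitrarily, might still be polynomial.

We settle this question for all closures that meet two requirements. The first is consistency. The second is that the defaults be applied at the end of a role path, provided that there is no conflict to resolve and that no path ending in the same $k$ roles is forced to reach an exception. We call $k$ the \emph{horizon}; with $k=\infty$ each path is judged on its own. Our results are the following.

\begin{enumerate}
\item In \EL{}, every consistent closure of horizon $k$ needs time $n^{\Omega(k)}$, and every consistent closure of horizon $\infty$ is \textsc{ExpTime}-hard. Some quantification neglect is therefore present in \emph{every} consistent polynomial closure. The proof uses one default, no KLM postulate and no unproved hypothesis.
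\item With the regular role inclusions of OWL~2~EL, every consistent closure of horizon $1$ is \textsc{2ExpTime}-hard. With arbitrary role inclusions, every such closure is undecidable. Classical subsumption is polynomial in both cases.
\item The bounds for \EL{} are tight, even if all KLM postulates are required. For finite $k$ we give a rational extension of RC of horizon $k$ that is decided in time $n^{O(k)}$ by classical subsumption tests. It resolves conflicts between paths by a given order. For $k=\infty$ we give one that needs no such order and is decided in \textsc{ExpTime}.
\end{enumerate}

Section~\ref{sec:prel} fixes notation and Section~\ref{sec:post} states the two requirements. Section~\ref{sec:lower} gives the lower bounds and Section~\ref{sec:upper} the closures that attain them. Sections~\ref{sec:rel} and~\ref{sec:con} cover related work and open problems. The proofs are collected in two appendices.

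\section{Preliminaries}\label{sec:prel}

\subsection{The DLs \EL{} and \ALC}

\paragraph{Syntax.} \EL{} concepts are built from concept names, $\top$ and $\bot$ using $C\sqcap D$ and $\exists r.C$, where $r$ belongs to a finite set $R$ of roles. \ALC{} adds $\neg C$, with $\sqcup$ and $\forall$ as abbreviations. A TBox is a finite set of inclusions $C\sub D$.

Only where we say so, a TBox may also contain \emph{role inclusions} $r_1\circ\dots\circ r_j\sub r$ with $j\ge1$. These are \emph{regular} if the roles can be strictly ordered so that, in each inclusion other than $r\circ r\sub r$, every $r_i$ is below $r$, except that one of $r_1,r_j$ may equal $r$. \EL{} with regular role inclusions is a fragment of OWL~2~EL.

\paragraph{Semantics.} Interpretations and entailment are standard. \EL{} subsumption is decidable in polynomial time, even with arbitrary role inclusions~\cite{BBL05}. A \emph{path} is a word $u=r_1\cdots r_j\in R^*$, and $\varepsilon$ is the empty path. A \emph{$u$-successor} of $x$ is an element reached from $x$ along $r_1,\dots,r_j$. We write $\exists u.C$ for $\exists r_1.\cdots\exists r_j.C$, and likewise $\forall u.C$.

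\subsection{Rational Closure}

An ontology $\K=\langle\T,\D\rangle$ consists of a TBox and a finite set of \emph{defaults} $E\dsub F$. A query has the form $C\dsub D$. The input size $n$ counts $R$, the ontology and the query. We use the following description of RC.

\begin{proposition}[{\cite[Sections 2.2 and 3]{CSM}}]\label{p:rc}
From an \ALC{} ontology $\K$ one can compute a TBox $\T^*\supseteq\T$ and disjoint sets $\D_0,\dots,\D_m\subseteq\D$ with the following property. For $0\le i\le m+1$ let
\[ H_i=\bigsqcap\{\neg E\sqcup F\mid E\dsub F\in\D_i\cup\dots\cup\D_m\}, \]
so that $H_{m+1}=\top$. Then $C\dsub D$ is in the RC of $\K$ iff, with respect to $\T^*$, either $C$ is unsatisfiable, or $C\sqcap H_i\sub D$ holds for the least $i$ such that $C\sqcap H_i$ is satisfiable. If $\K$ is in \EL{}, then so is $\T^*$, and the computation takes polynomial time using classical subsumption tests.
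\end{proposition}

We always take $\T^*$ and the $\D_i$ from the ranking procedure of~\cite{CSM}. An \emph{object} is an element of a model of $\T^*$, considered together with that model. We write $x\in C$ if the object $x$ is an instance of $C$. Satisfiability refers to $\T^*$. The \emph{height} of $x$ is the least $i$ with $x\in H_i$.

A \emph{closure} assigns to each ontology a set of accepted queries. We write $C\nm D$ if $C\dsub D$ is accepted. A closure is \emph{rational} if it satisfies the KLM postulates on \ALC{} concepts:
\begin{description}
\item[(Ref)] $C\nm C$.
\item[(LLE)] If $C$ and $C'$ are equivalent with respect to $\T^*$ and $C\nm D$, then $C'\nm D$.
\item[(RW)] If $C\nm D$ and $\T^*\models D\sub E$, then $C\nm E$.
\item[(And)] If $C\nm D$ and $C\nm E$, then $C\nm D\sqcap E$.
\item[(Or)] If $C\nm E$ and $D\nm E$, then $C\sqcup D\nm E$.
\item[(CM)] If $C\nm D$ and $C\nm E$, then $C\sqcap D\nm E$.
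\item[(RM)] If $C\nm E$ and not $C\nm\neg D$, then $C\sqcap D\nm E$.
\end{description}

\section{Typical Role Successors}\label{sec:post}

A successor may be forced to be an exception, like the ostrich in Example~\ref{ex:farm}. It may also happen that each of two successors can be typical, but not both. Semantics can reasonably differ on such conflicts, so our requirement says nothing when one occurs.

For an object $x$ and a path $u$, let $h_u(x)$ be the largest height of a $u$-successor of $x$, or $0$ if there is none. Thus $h_u(x)\le i$ iff $x\in\forall u.H_i$.

\begin{definition}[Clear paths, conflicts]
A path $u$ is \emph{clear} for $C$ if $C\sqcap\forall u.H_0$ is satisfiable. The concept $C$ is \emph{conflict-free} if some object $x^*\in C$ satisfies $h_u(x^*)\le h_u(x)$ for all objects $x\in C$ and all paths $u$.
\end{definition}

So $C$ is conflict-free when all paths can be made as typical as possible at once.

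\begin{definition}[Contexts]
Let $1\le k\le\infty$. The \emph{$k$-context} $\ctx_k(u)$ is $u$ if $|u|\le k$, and the suffix of $u$ of length $k$ otherwise. A path is \emph{$k$-clear} for $C$ if every path with the same $k$-context is clear for $C$.
\end{definition}

We can now state the two requirements.
\begin{description}
\item[(Con)] If $C$ is satisfiable, $C\nm D$ and $C\nm D'$, then $D\sqcap D'$ is satisfiable.
\item[(TS$_k$)] Let $C$ be conflict-free and let $P$ be a finite set of paths that are $k$-clear for $C$. If $\T^*\models C\sqcap\bigsqcap_{u\in P}\forall u.H_0\sub D$, then $C\nm D$.
\end{description}
A closure is \emph{consistent} if it satisfies (Con), and has \emph{horizon} $k$ if it satisfies (TS$_k$). The second requirement grows stronger with $k$. It does not forbid further conclusions.

\begin{example}\label{ex:formal}
Example~\ref{ex:farm} is the ontology with
\begin{align*}
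\T=\{\,&\mathsf{Ostrich}\sub\mathsf{Bird},\quad \mathsf{Flier}\sqcap\mathsf{Flightless}\sub\bot,\\
&\mathsf{Farm}\sub\exists\mathsf{breeds}.\mathsf{Ostrich}\sqcap\exists\mathsf{attracts}.\mathsf{Bird}\,\},\\
\D=\{\,&\mathsf{Bird}\dsub\mathsf{Flier},\quad \mathsf{Ostrich}\dsub\mathsf{Flightless}\,\}.
\end{align*}
The first default forms $\D_0$ and the second $\D_1$. The concept $\mathsf{Farm}$ is conflict-free, and every path except $\mathsf{breeds}$ is clear for it. Hence \textup{(TS$_1$)} requires $\mathsf{Farm}\nm\exists\mathsf{attracts}.\mathsf{Flier}$, which RC does not yield.
\end{example}

\section{Lower Bounds for All Closures}\label{sec:lower}

Call an ontology \emph{simple} if its only default is $\top\dsub B$, where $B$ is a concept name satisfiable with respect to $\T$. In that case $\T^*=\T$, $H_0$ is equivalent to $B$, and $H_1=\top$. We use the same values when $\T$ contains role inclusions.

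In this section, (Con) and (TS$_k$) are needed only for simple ontologies and for queries $\top\dsub D$ with $D$ in \EL{}. The closure need not be defined on other inputs.

\subsection{The Case of \EL}

The following is our main result.

\begin{proposition}\label{p:lower}
\begin{enumerate}
\item There is a constant $c>0$ such that, for every sufficiently large finite $k$, no consistent closure of horizon $k$ can be decided on \EL{} in time $O(n^{ck})$.
\item Every consistent closure of horizon $\infty$ is \textsc{ExpTime}-hard on \EL{} under polynomial many-one reductions.
\end{enumerate}
\end{proposition}

\begin{corollary}
Every consistent closure that is decidable in polynomial time on \EL{} violates \textup{(TS$_k$)} for some finite $k$.
\end{corollary}

It would not suffice to show that the conclusions required by (TS$_k$) are hard to compute, since a closure could accept an easy superset of them. We therefore force a conclusion for both answers to a hard question.

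The TBox generates a tree of all candidate histories of an alternating Turing machine. It forbids $B$ exactly at the nodes whose last symbol is incorrect. Once the default supplies $B$ at the remaining nodes, the TBox evaluates the computation and derives one of two disjoint concepts, according to whether the machine accepts or rejects. A consistent closure has to accept that concept and refuse the other.

\begin{remark}
In this tree each path leads to exactly one node, and all nodes that can satisfy the default can do so together. The argument is thus the same if defaults are attached to individual successors instead of paths.
\end{remark}

\subsection{Role Inclusions}

A role inclusion gives a one-letter name to a family of long paths. Bounding the horizon then no longer helps.

\begin{proposition}\label{p:roles}
\begin{enumerate}
\item On \EL{} with regular role inclusions, every consistent closure of horizon $1$ is \textsc{2ExpTime}-hard.
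\item On \EL{} with arbitrary role inclusions, every consistent closure of horizon $1$ is undecidable.
\end{enumerate}
Both statements hold even if \textup{(TS$_1$)} is required only when $P$ consists of a single role.
\end{proposition}

In OWL~2~EL, then, the direct fillers of one role are enough to force intractability.

\section{Rational Closures That Attain the Bounds}\label{sec:upper}

From here on there are no role inclusions.

\subsection{Semantics}

RC compares objects by their height. We compare them by a \emph{profile} that also records the heights of their successors.

For finite $k$, let $W$ be the set of paths of length at most $k$. Fix a linear order on $W$ that starts with $\varepsilon$, for instance by length and then alphabetically. Define
\begin{align*}
p_k(x)_\kappa&=\max\{h_u(x)\mid\ctx_k(u)=\kappa\} &&(\kappa\in W),\\
p_\infty(x)_d&=\textstyle\sum_{|u|=d}h_u(x) &&(d=0,1,2,\dots).
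\end{align*}
Profiles are compared lexicographically. In both cases the first entry is the height of $x$.

\begin{definition}
For $1\le k\le\infty$, let $\Min_k(C)$ consist of the objects in $C$ whose profile $p_k$ is least. Put $C\nm_k D$ iff every object in $\Min_k(C)$ is in $D$.
\end{definition}

\begin{proposition}\label{p:rational}
Let $\K$ be an \ALC{} ontology and $1\le k\le\infty$. Then $\Min_k(C)$ is non-empty for every satisfiable \ALC{} concept $C$. The closure $\nm_k$ is rational and consistent, contains RC, and has horizon $k$.
\end{proposition}

For finite $k$ there are finitely many profiles. For $k=\infty$ the order on profiles need not be well-founded, and this cannot be avoided.

\begin{remark}
Take the simple ontology with $\T=\{X\sub\exists r.X,\ X\sqcap B\sub\bot\}$, and let $C_j=\exists r^j.X$. Then $\T\models C_j\sub C_{j+1}$. A single $r$-chain shows that $C_{j+1}$ is conflict-free and that $r^j$ is clear for it. So \textup{(TS$_\infty$)} gives $C_{j+1}\nm\neg C_j$. In a ranked model of $\T$ and of these conclusions in which $X$ is non-empty, the ranks of $C_0,C_1,\dots$ strictly decrease. They cannot be natural numbers, as ranks are in~\cite{CSM}.
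\end{remark}

\subsection{A Subsumption Decision Procedure for Finite Horizon}

Let $k$ be finite and let $\K$, $C$ and $D$ be in \EL{}. In~\cite{CSM} a fresh concept name switches a set of defaults on for the subject of the query. We use one fresh name $\delta_\kappa$ for each $\kappa\in W$, and pass these names on to successors.

Write $\kappa\cdot r$ for $\ctx_k(\kappa r)$. Note that $\ctx_k(ur)=\ctx_k(u)\cdot r$. Let $F^\kappa=F$ if $F$ is a concept name, $\top$ or $\bot$, and let
\[ (F\sqcap G)^\kappa=F^\kappa\sqcap G^\kappa,\qquad
(\exists r.F)^\kappa=\exists r.(\delta_{\kappa\cdot r}\sqcap F^{\kappa\cdot r}). \]
For $\lambda\colon W\to\{0,\dots,m+1\}$ define the \EL{} TBox
\[ \T_\lambda=\{\delta_\kappa\sqcap E\sub F^\kappa\mid \kappa\in W,\text{ and } E\sub F\in\T^*\text{ or }E\dsub F\in\D_{\lambda(\kappa)}\cup\dots\cup\D_m\}. \]

\begin{proposition}\label{p:enc}
$\T_\lambda\models\delta_\varepsilon\sqcap C^\varepsilon\sub D$ iff every object $x\in C$ with $p_k(x)_\kappa\le\lambda(\kappa)$ for all $\kappa\in W$ is in $D$.
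\end{proposition}

The least profile can now be found one entry at a time.

\medskip\noindent\textbf{Procedure} $\mathtt{HorizonClosure}(k,\K,C\dsub D)$
\begin{enumerate}
\item Compute $\T^*$ and $\D_0,\dots,\D_m$. Set $\lambda(\kappa):=m+1$ for all $\kappa\in W$.
\item If $\T_\lambda\models\delta_\varepsilon\sqcap C^\varepsilon\sub\bot$, return \texttt{true}.
\item For each $\kappa\in W$ in order, lower $\lambda(\kappa)$ to the least value for which $\T_\lambda\not\models\delta_\varepsilon\sqcap C^\varepsilon\sub\bot$.
\item Return whether $\T_\lambda\models\delta_\varepsilon\sqcap C^\varepsilon\sub D$.
\end{enumerate}

\begin{example}[Example~\ref{ex:formal} continued]
For $k=1$ and $C=\mathsf{Farm}$, the procedure finds $\lambda(\varepsilon)=\lambda(\mathsf{attracts})=0$ and $\lambda(\mathsf{breeds})=1$. It accepts both $\exists\mathsf{attracts}.\mathsf{Flier}$ and $\exists\mathsf{breeds}.\mathsf{Flightless}$, and it refuses $\exists\mathsf{breeds}.\mathsf{Flier}$.
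\end{example}

\subsection{Computational Complexity}

\begin{proposition}\label{p:poly}
For finite $k$, $\mathtt{HorizonClosure}$ decides $\nm_k$ on \EL{} in time $n^{O(k)}$. After Step~1 it makes at most $(m+2)|W|+2$ classical subsumption tests.
\end{proposition}

\begin{proposition}\label{p:exp}
On \EL{} ontologies and queries, $\nm_\infty$ is \textsc{ExpTime}-complete.
\end{proposition}

Together with Proposition~\ref{p:lower}, these results show that the best exponent for horizon $k$ is $\Theta(k)$, and that the least complexity for horizon $\infty$ is \textsc{ExpTime}. This holds whether or not the closure is required to be rational and to contain RC.

\section{Related Work}\label{sec:rel}

We build on the ranking procedure of~\cite{CSM} and on its use of a fresh concept name in place of $H_i$. A similar treatment of DL-Lite, including conjunctive queries, is given in~\cite{CS26}. Resolving conflicts by a given linear order follows~\cite{CS10}, where the order is on individuals.

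Closest in aim are Pensel and Turhan~\cite{PT}, whose approach is extended to inverse roles in~\cite{CT}. They redirect role edges to more typical elements of a finite model, and prove that nested rational subsumption in \EL{} is \textsc{coNP}-complete. By Proposition~\ref{p:lower}, no consistent closure of that complexity has horizon $\infty$, unless $\textsc{coNP}=\textsc{ExpTime}$. Their semantics can give different degrees of typicality to two fillers of the same role, which our profiles do not distinguish. The logic $\mathcal{DL}^{\mathrm N}$~\cite{BFPS} preserves tractability, but a successor is normal there only if the ontology or the query makes it so through a normality concept. We know of no earlier closure for \EL{} that is polynomial, is rational, and applies defaults automatically to successors at every depth.

\textsc{ExpTime}-hardness in \EL{} is known for circumscription~\cite[Theorem 7.3]{BFS} and for minimal entailment with a typicality operator~\cite{GGOP}. Each proof is tied to its semantics. Proposition~\ref{p:lower} applies to any semantics that satisfies our two requirements.

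On the classical side, Baader, Brandt and Lutz showed that value restrictions make $\mathcal{EL}$ \textsc{ExpTime}-hard~\cite{BBL05}, and that range restrictions with unrestricted role inclusions make it undecidable~\cite{BBL08}. A default applied along a path acts as a value restriction, and the proof of Proposition~\ref{p:roles}(2) follows the second result in reading grammars as role inclusions. The new step is to make the ontology itself determine where the restriction applies, and to force both possible answers. Our game is a variant of tiling games~\cite{Chlebus}. Appendix~\ref{app:upper} uses types in the manner of Pratt~\cite{Pratt}, and the usual Cayley--Hamilton test for equality of linearly recurrent sequences.

\section{Conclusions}\label{sec:con}

\paragraph{Contribution.} Among consistent closures for \EL{}, applying defaults to role successors with horizon $k$ costs time $n^{\Theta(k)}$, and doing so with unbounded horizon costs \textsc{ExpTime}. The KLM postulates do not change these bounds. The role inclusions of OWL~2~EL exclude tractability already at horizon $1$.

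\paragraph{Future Work.} For regular role inclusions we have proved only a lower bound, and a matching rational closure remains to be found. Since our closures are built from RC heights, they keep the drowning effect of RC. It would also be useful to implement $\mathtt{HorizonClosure}$ and to measure which horizon existing ontologies need.

\appendix

\section{Proofs of the Lower Bounds}

\begin{lemma}\label{l:transfer}
Let $\langle\T,\{\top\dsub B\}\rangle$ be simple, let $\T\models D\sqcap D'\sub\bot$, and let $1\le k\le\infty$. Suppose that an object $o$ and a finite set $P$ of paths satisfy the following.
\begin{enumerate}
\item[(a)] For every path $u$, if $o\notin\forall u.B$ then $\forall u.B$ is unsatisfiable.
\item[(b)] $o\in\forall u.B$ for every path $u$ that has the same $k$-context as a member of $P$.
\item[(c)] $\T\models\bigsqcap_{u\in P}\forall u.B\sub D$.
\end{enumerate}
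Then every consistent closure of horizon $k$ accepts $\top\dsub D$ and refuses $\top\dsub D'$.
\end{lemma}

\begin{proof}
Heights are $0$ or $1$, so by (a) the object $o$ shows that $\top$ is conflict-free. By (b), the paths in $P$ are $k$-clear. Now (c) and (TS$_k$) give $\top\nm D$, and (Con) excludes $\top\nm D'$.
\end{proof}

\paragraph{Machines.} Let $M$ be an alternating Turing machine with states $Q$, tape alphabet $\Gamma$, and two transition functions $\tau_0,\tau_1\colon Q\times\Gamma\to Q\times\Gamma\times\{-1,0,1\}$. Each state is existential, universal, accepting or rejecting. We assume that the initial state is existential and that $\tau_0$ and $\tau_1$ agree on it. Let $z$ be a non-empty input, and let $\ell\ge|z|$ be such that all computation paths on $z$ halt and stay within cells $1,\dots,\ell$. By~\cite{CKS}, for space-constructible $s(N)\ge N$, every language decidable in deterministic time $2^{O(s(N))}$ is decided by such a machine with $\ell=O(s(|z|))$.

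Add two unused blank cells, numbered $0$ and $\ell+1$. A configuration is then a word of length $\ell+2$ over $\Lambda=\Gamma\cup(Q\times\Gamma)$. A letter in $Q\times\Gamma$ has the kind of its state, and letters in $\Gamma$ count as existential.

Let $\Sigma=\Lambda\times\{0,1\}$. In a configuration annotated with bits, the bit $b$ on the head letter selects $\tau_b$, and the other bits are ignored. The next content of a cell is a function $f\colon\Sigma^3\to\Lambda$ of that cell and its two neighbours. On triples with two heads or a halting state, $f$ is arbitrary. Let $\beta\in\Sigma$ be the blank with bit $0$. Let $w$ be $\beta$ followed by the initial configuration with all bits $0$, so $|w|=\ell+3$.

\paragraph{The game.} A word $u\in\Sigma^*$ is \emph{long} if $|u|\ge\ell+3$. In that case write $u=u'\sigma_1\sigma_2\sigma_3y$ with $|y|=\ell$, and put $\nxt(u)=f(\sigma_1\sigma_2\sigma_3)$. For long $u$, the word $u(\gamma,b)$ is \emph{right} if $\gamma=\nxt(u)$, and \emph{wrong} otherwise. This depends only on its last $\ell+4$ letters. Words with fewer than $\ell+4$ letters are neither right nor wrong.

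The positions of the game are the long words. At position $u$, let $\gamma=\nxt(u)$. If $\gamma$ is accepting, the existential player wins. If it is rejecting, the universal player wins. Otherwise the player of the kind of $\gamma$ picks $b$, and play moves to $u(\gamma,b)$. A position is \emph{won} by a player who can force such a win from it.

Plays from $w$ write successive configurations of $M$. At the two ends of a configuration, the window of $f$ takes its missing neighbour from the adjacent configuration, or from the initial $\beta$, and that letter is blank. The only bit that matters in a configuration is chosen by the owner of its state. Hence the game tree from $w$ is finite. The position $w$ is won by the existential player if $M$ accepts $z$, and by the universal player otherwise.

\paragraph{The TBox $\G$.} Use the letters of $\Sigma$ as roles. For $X\in\{\Yes,\No\}$ abbreviate $\exists(\gamma,b).(B\sqcap X)$ by $X_{\gamma,b}$. The \EL{} TBox $\G$ consists of the following inclusions, for all $\sigma\in\Sigma$ and $b\in\{0,1\}$:
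\begin{align}
&\top\sub\exists\sigma.\top, \label{g:tree}\\
&\exists(\gamma,0).B\sub\Yes &&\text{for accepting }\gamma, \label{g:acc}\\
&\exists(\gamma,0).B\sub\No &&\text{for rejecting }\gamma,\\
&\Yes_{\gamma,b}\sub\Yes,\quad \No_{\gamma,0}\sqcap\No_{\gamma,1}\sub\No &&\text{for existential }\gamma,\\
&\No_{\gamma,b}\sub\No,\quad \Yes_{\gamma,0}\sqcap\Yes_{\gamma,1}\sub\Yes &&\text{for universal }\gamma, \label{g:univ}\\
&\exists w.\Yes\sqcap\exists w.\No\sub\bot. \label{g:disj}
\end{align}
Let $\I$ be the interpretation with domain $\Sigma^*$ and $\sigma^\I=\{(u,u\sigma)\mid u\in\Sigma^*\}$, in which $B$ holds at the words that are not wrong. Let $\Yes^\I$ consist of the words that are not long and the positions won by the existential player. Define $\No^\I$ in the same way with the universal player.

\begin{lemma}\label{l:game}
$\I$ is a model of $\G$. Let $X=\Yes$ if $M$ accepts $z$, and $X=\No$ otherwise. Then $\G\models\bigsqcap_{v\in P}\forall v.B\sub\exists w.X$ for some finite set $P$ of right words.
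\end{lemma}

\begin{proof}
Inclusion \eqref{g:tree} clearly holds in $\I$. Inclusions \eqref{g:acc}--\eqref{g:univ} hold trivially at words that are not long. At a long word $u$, the only successors in $B$ are the two words $u(\nxt(u),b)$, so these inclusions restate the rules of the game. Finally, the unique $w$-successor of any word is long, and no position is won by both players. This gives \eqref{g:disj}.

Let $P$ consist of the words $u(\nxt(u),b)$, where $u$ is a position in the game tree from $w$ and $b\in\{0,1\}$. Take a model of $\G$ and an element $x$ of $\bigsqcap_{v\in P}\forall v.B$. For each such $u$ and $b$, every $u$-successor of $x$ has a $(\nxt(u),b)$-successor by \eqref{g:tree}, and that successor is in $B$. By induction from the leaves, \eqref{g:acc}--\eqref{g:univ} put all $u$-successors of $x$ in $X$ whenever $u$ is won by the winner of $w$. By \eqref{g:tree}, $x$ has a $w$-successor, so $x\in\exists w.X$.
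\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:lower}]
Let $\T$ be $\G$ together with the following inclusions, for fresh names $A_{\gamma,j}$ and all choices of letters:
\begin{align*}
&\exists(\gamma,b).B\sub A_{\gamma,0},\\
&\exists\sigma.A_{\gamma,j}\sub A_{\gamma,j+1} &&\text{for }0\le j<\ell,\\
&\exists\sigma_1\sigma_2\sigma_3.A_{\gamma,\ell}\sub\bot &&\text{for }\gamma\ne f(\sigma_1\sigma_2\sigma_3).
\end{align*}
It is computable in time polynomial in $|\Sigma|$ and $\ell$. Let $A_{\gamma,j}$ hold in $\I$ at $u$ iff $uy(\gamma,b)\in B^\I$ for some $y\in\Sigma^j$ and some $b$. The first two inclusions then hold by construction. The third holds because no wrong word is in $B^\I$. So $\I\models\T$. Since $\varepsilon\in B^\I$, the ontology $\langle\T,\{\top\dsub B\}\rangle$ is simple.

We apply Lemma~\ref{l:transfer} with $o=\varepsilon$ in $\I$, the set $P$ from Lemma~\ref{l:game}, and any $k\ge\ell+4$.

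For (a), if $o\notin\forall u.B$ then $u$ is wrong. In any model of $\T$, every element has a $u$-successor by \eqref{g:tree}. If that successor were in $B$, then walking back along $u$ would give $A_{\gamma,0},\dots,A_{\gamma,\ell}$ and finally $\bot$. So $\forall u.B$ is unsatisfiable. For (b), a word with the same $k$-context as a right word is right. Condition (c) is Lemma~\ref{l:game}. Hence, for every consistent closure of horizon $k\ge\ell+4$,
\begin{equation}\label{e:red}
\top\nm\exists w.\Yes\quad\text{iff}\quad M\text{ accepts }z.
\end{equation}
Part~2 follows by taking a fixed machine $M$ with $\ell$ polynomial in $|z|$.

For Part~1, the time hierarchy theorem gives a language $L$ that is decidable in time $2^{O(N)}$ but not in time $O(2^N)$, where $N=|z|$. Fix a machine $M_0$ as above that decides $L$ in space $a_0N$.

Let $k\ge5$, $\ell=k-4$ and $q=\lceil a_0N/\ell\rceil\le 5a_0N/k+1$. Group the cells of $M_0$ into blocks of $q$ cells, and keep the position of the head within its block in the state. This gives a machine $M$ that works in $\ell$ cells and has $|\Sigma|=2^{O(q)}$. So there is a constant $a$, independent of $k$, such that the ontology and the query can be written down in time $O(2^{aN/k})$. The hidden factor may depend on $k$.

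Let $c=1/a$ and $k\ge\max(a,5)$. If a consistent closure of horizon $k$ were decidable in time $O(n^{ck})$, then \eqref{e:red} would decide $L$ in time $O(2^N)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:roles}]
In both parts we use a tree interpretation on $\Sigma^*$, and interpret the additional roles by the least relations that satisfy the role inclusions. This has the following consequence. If the word $v$ is a $u$-successor of the root, where $u$ may contain additional roles, then in every model of the role inclusions each $v$-successor of an element is also a $u$-successor of it. Hence $\forall u.B\sub\forall v.B$ is entailed. Condition (a) of Lemma~\ref{l:transfer} therefore needs to be checked only for paths in $\Sigma^*$.

\emph{Part 1.} Let $M$ decide a given language in \textsc{2ExpTime} with $\ell=2^e$, where $e$ is polynomial in $|z|$. We modify $\G$ in two ways.

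First, $w$ consists of a short prefix $w_0$ followed by $\beta^p$ with $p<2^{e+1}$. Add the role inclusions
\[ \beta\sub s_0,\qquad s_j\circ s_j\sub s_{j+1}\ \ (j<e),\qquad w_0\circ s_{j_1}\circ\dots\circ s_{j_d}\sub s, \]
where $p=2^{j_1}+\dots+2^{j_d}$ in binary and $w_0$ is read as a chain. Replace $\exists w$ by $\exists s$ in \eqref{g:disj}. Then $s^\I=\{(u,uw)\mid u\in\Sigma^*\}$, and the new TBox entails $\G$ and $\exists w.X\sub\exists s.X$.

Second, add, for all choices of letters,
\begin{align*}
&\sigma\sub t_0,\qquad t_j\circ t_j\sub t_{j+1}\ \ (j<e),\qquad t_0\circ g\sub g,\\
&\sigma_1\circ\sigma_2\circ\sigma_3\circ t_e\circ(\gamma,b)\sub g &&\text{for }\gamma=f(\sigma_1\sigma_2\sigma_3),\\
&\exists\sigma_1\sigma_2\sigma_3\,t_e\,(\gamma,b).B\sub\bot &&\text{for }\gamma\ne f(\sigma_1\sigma_2\sigma_3).
\end{align*}
The resulting TBox $\T$ has polynomial size. Its role inclusions are regular: order the roles as $\Sigma,s_0,\dots,s_e,s,t_0,\dots,t_e,g$.

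In $\I$, the role $t_e$ links $u$ to the words $uy$ with $|y|=\ell$, and $g$ links $u$ to the words $uv$ with $v$ right. So $\I\models\T$. Apply Lemma~\ref{l:transfer} with $o=\varepsilon$, $k=1$ and $P=\{g\}$.

Condition (a) holds because \eqref{g:tree} and the last inclusion make $\forall v.B$ unsatisfiable for wrong $v$. Condition (b) holds because in $\I$ a path ending in $g$ reaches only right words. For (c), $\T\models\forall g.B\sub\forall v.B$ for every right word $v$, so Lemma~\ref{l:game} gives $\T\models\forall g.B\sub\exists s.X$. Hence $\top\nm\exists s.\Yes$ iff $M$ accepts $z$.

\emph{Part 2.} Let $U_1,U_2$ be disjoint recursively enumerable sets that no decidable set separates. Every recursively enumerable set reduces to Post's correspondence problem. An instance of that problem has a solution iff its two list languages intersect. List languages and their complements are effectively context-free~\cite[Sections 9.4--9.5]{HMU}. So from $z$ we can compute, for $i=1,2$, grammars without empty productions for languages $L_i,L_i'\subseteq\Xi^+$ and for $\bar L_i=\Xi^+\setminus L_i$, such that
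\[ L_i\cap L_i'\ne\emptyset\quad\text{iff}\quad z\in U_i. \]
Make their nonterminals disjoint, and read each production $Y\to Y_1\cdots Y_j$ as the role inclusion $Y_1\circ\dots\circ Y_j\sub Y$. Let $t_i,t_i',\bar t_i$ be the start symbols for $L_i,L_i',\bar L_i$.

Now put $\Sigma=\Xi\cup\{e_1,e_2\}$ with new letters $e_i$, and $D_i=\exists e_it_i'.B$. Let $\T$ consist of these role inclusions and
\[ \top\sub\exists\sigma.\top\ \ (\sigma\in\Sigma),\qquad e_i\circ t_i\sub g,\qquad \exists e_i\bar t_i.B\sub\bot,\qquad D_1\sqcap D_2\sub\bot. \]
In the tree on $\Sigma^*$, let $B$ fail exactly at the words $ue_iy$ with $y\in\bar L_i$. A word has at most one decomposition $ue_iy$ with $y\in\Xi^+$. So $D_i$ is non-empty iff $L_i\cap L_i'\ne\emptyset$. This happens for at most one $i$, and therefore the tree is a model of $\T$, with its root in $B$.

Let $o$ be the root, $k=1$ and $P=\{g\}$. Condition (a) follows from the first and third inclusions. Condition (b) holds because $g$-edges end at words $ue_iy$ with $y\in L_i$. If $z\in U_i$, pick $y\in L_i\cap L_i'$. Then $\T$ entails $\forall g.B\sub\forall e_iy.B$ and $\forall e_iy.B\sub D_i$, which is (c).

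By Lemma~\ref{l:transfer}, the set of those $z$ for which $\top\nm D_1$ contains $U_1$ and is disjoint from $U_2$. It is therefore undecidable.
\end{proof}

\section{Proofs of the Upper Bounds}\label{app:upper}

We begin with two lemmas on $p_\infty$. Fix $\K$, $C$ and $D$ in \ALC{}. Let $\Sub$ consist of $\top$, $\bot$ and the subconcepts of $\T^*$, $\D$, $C$ and $D$. A \emph{type} is a set $t\subseteq\Sub$ such that
\begin{itemize}
\item $\top\in t$ and $\bot\notin t$;
\item for $E\sqcap F\in\Sub$, $E\sqcap F\in t$ iff $E,F\in t$;
\item for $\neg E\in\Sub$, $\neg E\in t$ iff $E\notin t$;
\item for $E\sub F\in\T^*$, $E\in t$ implies $F\in t$.
\end{itemize}
The type of an object is the set of concepts in $\Sub$ that it satisfies. For a set $S$ of types, let $h(S)$ be the least $i$ such that $E\in t$ implies $F\in t$, for all $t\in S$ and all $E\dsub F\in\D_i\cup\dots\cup\D_m$.

Write $t\to_rt'$ if $F\in t'$ implies $\exists r.F\in t$, for all $\exists r.F\in\Sub$. Write $S\Rightarrow_rS'$ if for all $t\in S$ and $\exists r.F\in t$ there is $t'\in S'$ with $F\in t'$ and $t\to_rt'$. A \emph{run} from $S_\varepsilon$ is a family $(S_u)_{u\in R^*}$ with $S_u\Rightarrow_rS_{ur}$ for all $u$ and $r$. Its \emph{cost} is the sequence whose entry $d$ is $\sum_{|u|=d}h(S_u)$.

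\begin{lemma}\label{l:runs}
\begin{enumerate}
\item[(a)] For each object $x$ of type $t$ there is a run from $\{t\}$ with cost $p_\infty(x)$.
\item[(b)] For each run from $\{t\}$ there is an object of type $t$ whose profile is entrywise at most the cost of the run.
\item[(c)] If $\K$, $C$ and $D$ are in \EL{}, each run from $\{t\}$ can be replaced by a run from $\{t\}$ whose sets have at most $|\Sub|$ members, without increasing any entry of the cost.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $S_u$ be the set of types of the $u$-successors of $x$.

(b) Take the domain $\{(u,t')\mid t'\in S_u\}$. Let a concept name hold at $(u,t')$ iff it belongs to $t'$. Put an $r$-edge from $(u,t')$ to $(ur,t'')$ whenever $t'\to_rt''$. By induction on concepts, $(u,t')$ has type $t'$, so this is a model of $\T^*$. The $u$-successors of $(\varepsilon,t)$ have their types in $S_u$, which bounds its profile.

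(c) For each $E\in\Sub$ that occurs in a member of $S$, let $t_E(S)$ be the intersection of the members of $S$ that contain $E$. Let $\hat S$ be the set of these intersections. Since $\Sub$ contains no negation, they are types. Implications are preserved by intersection, so $h(\hat S)\le h(S)$. Singletons are unchanged.

It remains to show that $S\Rightarrow_rS'$ implies $\hat S\Rightarrow_r\hat S'$. Let $\exists r.F\in t_E(S)$. Each $t_1\in S$ that contains $E$ also contains $\exists r.F$, so there is $t_2\in S'$ with $F\in t_2$ and $t_1\to_rt_2$. As $t_F(S')\subseteq t_2$, we get $t_1\to_rt_F(S')$. This holds for all such $t_1$, and hence $t_E(S)\to_rt_F(S')$. Finally, $F\in t_F(S')$.
\end{proof}

\begin{lemma}\label{l:opt}
Let $\Q$ be a family of sets of types, and consider only runs whose sets lie in $\Q$. If there is a run from $S$, then the runs from $S$ have a lexicographically least cost $v(S)$. In time polynomial in $|\Q|$ and $n$, one can find all such $S$ and compare their values $v(S)$.
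\end{lemma}

\begin{proof}
Repeatedly delete from $\Q$ any set that has no $\Rightarrow_r$-successor for some $r$. The remaining sets are exactly those from which a run starts. On these, let $v^0(S)$ be the empty sequence and
\[ v^{j+1}(S)=\Big(h(S),\ \sum_{r\in R}\ \min_{S\Rightarrow_rS'}v^j(S')\Big)\in\mathbb N^{j+1}, \]
where sums are entrywise and minima are lexicographic. Truncation commutes with both operations. So by induction $v^j(S)$ is a prefix of $v^{j+1}(S)$. Let $v(S)$ be the limit sequence.

The cost of a run from $S$ is $h(S)$ followed by the sum of the costs of its $|R|$ immediate subruns. The lexicographic order is compatible with addition. So by induction $v^j(S)$ is at most the first $j$ entries of any such cost, and $v(S)$ is a lower bound.

For each $S$ and $r$, choose a $\Rightarrow_r$-successor $S^r$ with least $v(S^r)$. Then
\[ v(S)_0=h(S),\qquad v(S)_{d+1}=\sum_{r\in R}v(S^r)_d. \]
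The costs of the runs that follow these choices obey the same recurrence. So the lower bound is attained.

The recurrence also gives $v(S)_d=(A^dh)_S$, where the matrix entry $A_{S,S'}$ counts the roles $r$ with $S^r=S'$. By the Cayley--Hamilton theorem, every power of $A$ is a linear combination of $A^0,\dots,A^{|\Q|-1}$. Two values that agree on their first $|\Q|$ entries are therefore equal, and it suffices to compute $v^{|\Q|}$. Its entries are at most $(m+1)(|R|+1)^{|\Q|}$, so they have polynomially many bits.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:rational}]
For finite $k$ there are finitely many profiles, so a least one exists in every satisfiable concept. For $k=\infty$, let $\Q$ be the family of all sets of types. By Lemmas~\ref{l:runs}(a,b) and~\ref{l:opt}, the objects of each realised type $t$ have least profile $v(\{t\})$. There are finitely many types, so again a least profile exists. This gives the first claim, and with it (Con).

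(Ref), (LLE), (RW) and (And) are immediate. (Or) follows from $\Min_k(C\sqcup D)\subseteq\Min_k(C)\cup\Min_k(D)$. If some object of $\Min_k(C)$ is in $D$, then $\Min_k(C\sqcap D)\subseteq\Min_k(C)$. This gives (RM), and also (CM), which is trivial for unsatisfiable $C$.

The first entry of a profile is the height. So the objects in $\Min_k(C)$ are in $H_i$ for the least $i$ such that $C\sqcap H_i$ is satisfiable. By Proposition~\ref{p:rc}, $\nm_k$ contains RC.

Finally, let $x^*$ show that $C$ is conflict-free, and let $x\in\Min_k(C)$. We have $h_u(x^*)\le h_u(x)$ for all $u$. So the profile of $x^*$ is entrywise at most that of $x$, and by minimality the two are equal. Also, $h_u(x^*)=0$ for every clear $u$.

If $k$ is finite and $u$ is $k$-clear, then the entry of $\ctx_k(u)$ in the common profile is $0$, so $h_u(x)=0$. If $k=\infty$, equality of the sums forces $h_u(x)=h_u(x^*)$ for all $u$, so $h_u(x)=0$ for clear $u$. In both cases $x\in\forall u.H_0$ for every $k$-clear $u$, which proves (TS$_k$).
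\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:enc}]
We turn a counterexample to either side into a counterexample to the other.

Let $\I\models\T^*$, and let $x\in C^\I\setminus D^\I$ have profile entrywise at most $\lambda$. Define $\J$ on the pairs $(\ctx_k(u),y)$ such that $y$ is a $u$-successor of $x$. The old concept names are inherited from $y$, and $\delta_\kappa$ holds at the pairs with first component $\kappa$. There is an $r$-edge from $(\kappa,y)$ to $(\kappa\cdot r,y')$ whenever $(y,y')\in r^\I$. By induction on $E$, for each pair $(\kappa,y)$,
\[ y\in E^\I\iff(\kappa,y)\in E^\J\iff(\kappa,y)\in(E^\kappa)^\J. \]
For each such pair, $y\in H_{\lambda(\kappa)}$. Hence $\J\models\T_\lambda$, and $(\varepsilon,x)$ is in $\delta_\varepsilon\sqcap C^\varepsilon$ but not in $D$.

Conversely, let $\J\models\T_\lambda$, and let $x$ be in $\delta_\varepsilon\sqcap C^\varepsilon$ but not in $D$. Define $\I$ on the pairs $(\kappa,y)$ with $y\in\delta_\kappa^\J$. Concept names are inherited from $y$. There is an $r$-edge from $(\kappa,y)$ to $(\kappa\cdot r,y')$ whenever both are in the domain and $(y,y')\in r^\J$. By induction on the \EL{} concept $E$, for each pair $(\kappa,y)$,
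\[ y\in(E^\kappa)^\J\ \Longrightarrow\ (\kappa,y)\in E^\I\ \Longrightarrow\ y\in E^\J. \]
So if $\delta_\kappa\sqcap E\sub F^\kappa$ is in $\T_\lambda$, every pair $(\kappa,y)$ in $E^\I$ is in $F^\I$. Hence $\I\models\T^*$, and each $(\kappa,y)$ is in $H_{\lambda(\kappa)}$. The object $(\varepsilon,x)$ is in $C$ and not in $D$. Its $u$-successors have first component $\ctx_k(u)$, so its profile is entrywise at most $\lambda$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:poly}]
By Proposition~\ref{p:enc}, Step~2 returns exactly when $C$ is unsatisfiable, and then $C\nm_kD$ holds. Otherwise let $\mu$ be the least profile of an object in $C$. We show by induction that Step~3 sets $\lambda(\kappa)=\mu_\kappa$.

An object in $C$ whose entries before $\kappa$ are at most those of $\mu$ must agree with $\mu$ there, since $\mu$ is least. For the same reason, its entry at $\kappa$ is at least $\mu_\kappa$. The objects in $\Min_k(C)$ attain this value. So $\mu_\kappa$ is the least value that passes the test.

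At the end, the objects in $C$ with profile entrywise at most $\lambda=\mu$ are exactly those in $\Min_k(C)$. Hence Step~4 is correct by Proposition~\ref{p:enc}.

Each context needs at most $m+2$ tests. Moreover $|W|\le(|R|+1)^k$, and $\T_\lambda$ has size polynomial in $n$ and $|W|$. The total time is therefore $n^{O(k)}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:exp}]
Hardness follows from Propositions~\ref{p:lower} and~\ref{p:rational}. For membership, let $\Q$ be the family of all sets of at most $|\Sub|$ types. It has size $2^{O(|\Sub|^2)}$. By Lemmas~\ref{l:runs} and~\ref{l:opt}, a type $t$ is realised by an object iff there is a run from $\{t\}$ within $\Q$. In that case $v(\{t\})$ is the least profile of an object of type $t$.

Thus $C\nm_\infty D$ iff, among the realised types containing $C$, all those with least $v(\{t\})$ contain $D$. By Lemma~\ref{l:opt}, this can be checked in exponential time.
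\end{proof}

\begin{thebibliography}{99}
\bibitem{BBL05} F.~Baader, S.~Brandt, C.~Lutz. Pushing the $\mathcal{EL}$ envelope. \emph{IJCAI}, 2005.
\bibitem{BBL08} F.~Baader, S.~Brandt, C.~Lutz. Pushing the $\mathcal{EL}$ envelope further. \emph{OWLED}, 2008.
\bibitem{BFPS} P.~Bonatti, M.~Faella, I.~Petrova, L.~Sauro. A new semantics for overriding in description logics. \emph{Artificial Intelligence} 222, 2015.
\bibitem{BFS} P.~Bonatti, M.~Faella, L.~Sauro. Defeasible inclusions in low-complexity DLs. \emph{JAIR} 42, 2011.
\bibitem{Britz} K.~Britz, G.~Casini, T.~Meyer, K.~Moodley, U.~Sattler, I.~Varzinczak. Theoretical foundations of defeasible description logics. arXiv:1904.07559, 2019.
\bibitem{CT} I.~de Camargo e Souza C\^amara, A.-Y.~Turhan. Rational defeasible subsumption in DLs with nested quantifiers: the case of $\mathcal{ELI}_\bot$. \emph{NMR}, 2022.
\bibitem{CS10} G.~Casini, U.~Straccia. Rational closure for defeasible description logics. \emph{JELIA}, 2010.
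\bibitem{CS26} G.~Casini, U.~Straccia. Tractable reasoning and conjunctive query answering for defeasible DL-Lite under rational closure. arXiv:2606.24279, 2026.
\bibitem{CSM} G.~Casini, U.~Straccia, T.~Meyer. A polynomial time subsumption algorithm for nominal safe $\mathcal{ELO}_\bot$ under rational closure. \emph{Information Sciences} 501, 2019. arXiv:1802.08201.
\bibitem{CKS} A.~Chandra, D.~Kozen, L.~Stockmeyer. Alternation. \emph{Journal of the ACM} 28, 1981.
\bibitem{Chlebus} B.~Chlebus. Domino-tiling games. \emph{Journal of Computer and System Sciences} 32, 1986.
\bibitem{GGOP} L.~Giordano, V.~Gliozzi, N.~Olivetti, G.~L.~Pozzato. Reasoning about typicality in low complexity DLs: the logics $\mathcal{EL}^\bot\mathbf T_{\min}$ and DL-Lite$_c\mathbf T_{\min}$. \emph{IJCAI}, 2011.
\bibitem{HMU} J.~Hopcroft, R.~Motwani, J.~Ullman. \emph{Introduction to Automata Theory, Languages, and Computation}, 3rd edition. Addison-Wesley, 2006.
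\bibitem{KLM} S.~Kraus, D.~Lehmann, M.~Magidor. Nonmonotonic reasoning, preferential models and cumulative logics. \emph{Artificial Intelligence} 44, 1990.
\bibitem{LM} D.~Lehmann, M.~Magidor. What does a conditional knowledge base entail? \emph{Artificial Intelligence} 55, 1992.
\bibitem{PT} M.~Pensel, A.-Y.~Turhan. Reasoning in the defeasible description logic $\mathcal{EL}_\bot$: computing standard inferences under rational and relevant semantics. \emph{International Journal of Approximate Reasoning} 103, 2018.
\bibitem{Pratt} V.~Pratt. Models of program logics. \emph{FOCS}, 1979.
\end{thebibliography}

\end{document}
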